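# Rank and Capacity in Multi-Task Learning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative transfer in multi-task learning (MTL) can come from a lack of shared capacity or from a failure to optimize. For low-rank shared adapters, we determine where one cause ends and the other begins. Given $T$ tasks, each with its own performance target, a semidefinite program built from the gradient cosine matrix gives a lower bound $C^\star$ on the required rank. We prove that rank $C^\star+O(T^{1/4})$ always meets every target, and we find such an adapter in deterministic polynomial time. The best earlier overhead that we know of is about $\sqrt{2T}$. The fourth root is optimal in two senses: (i) an explicit family of tasks needs $T^{1/4}/15$ extra dimensions, and (ii) approximating the least rank within a small constant times $T^{1/4}$ is NP-hard. We also determine the worst-case overhead, up to absolute constants, for every capacity and every number of tasks.

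## 1 Introduction

In MTL, several predictors read one shared representation, so that a feature learned for one task can serve the others (Caruana, 1997). Sharing can also leave some tasks worse off than they would be alone. This is called negative transfer.

Low-rank adaptation (LoRA; E. Hu et al., 2022) makes the size of the shared representation an explicit design choice. A practitioner with $T$ tasks needs to know the smallest rank at which every task reaches an acceptable level, and how to find an adapter of that rank.

When a shared adapter fails, there are two competing explanations. One is that training has not resolved the conflicts between tasks (Sener and Koltun, 2018; Yu et al., 2020). The other, developed by Khan (2026), is that the adapter is too small. Khan bounds the sum of the per-task informations by capacity plus label redundancy, relates redundancy to gradient cosines in a Gaussian model, and uses rank as a proxy for capacity. Such a converse can rule a rank out. It does not show that a rank which passes the test can serve all tasks at once, or that a good adapter can be found.

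In this paper, we answer both questions for a class of models that contains Khan's Gaussian model. We define a fractional capacity $C^\star$, which is the best lower bound obtainable from weighted sums of the task requirements. We then find the exact order of the worst-case distance between $C^\star$ and the least sufficient rank.

Our contributions are as follows. (i) Rank $C^\star+O(T^{1/4})$ suffices with no loss on any task, and is attained efficiently (Theorem 3.2). (ii) We determine the worst-case overhead jointly in the capacity and in $T$ (Theorem 3.3). (iii) An overhead of order $T^{1/4}$ is sometimes necessary, and unless $\mathrm P=\mathrm{NP}$ no efficient method approximates the least rank to a smaller order (Theorems 4.2 and 4.3). (iv) The upper bound extends to tasks that depend on several input directions, and it converts information budgets into ranks (Theorem 5.1 and Section 6).

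## 2 Related Work

**Capacity of shared representations.** Khan (2026) and Stiles and Wornell (2026) study multi-task representations under a mutual-information budget, with performance summed or averaged over tasks. We use a rank budget and give each task its own target. The resulting problem is not convex. Y. Hu et al. (2023) show that minimizing weighted sums of losses can miss parts of its Pareto front.

**Multi-criteria dimensionality reduction.** The closest work is on fair PCA, where groups play the role of tasks. The semidefinite relaxation that we use comes from this literature. Samadi et al. (2018) round it without loss using $T-1$ extra dimensions. Tantipongpipat et al. (2019) reduce the overhead to about $\sqrt{2T}$ through the extreme-point argument of Barvinok (1995) and Pataki (1998), and they prove that the exact problem is NP-hard. Song et al. (2024) give hardness at a fixed rank and algorithms that relax both rank and loss. The extreme-point argument is the first step of our algorithm. The improvement comes from the steps that follow it.

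**Discrepancy.** Our rounding follows the partial-coloring method (Spencer, 1985; Bansal, 2010; Lovett and Meka, 2015). Specifically, we carry the deterministic walk of Levy et al. (2017) from the cube to the matrix interval $0\preceq M\preceq I$. Reis and Rothvoss (2020) use repeated partial coloring to shrink a support. Our hardness result parallels that of Charikar et al. (2011) for discrepancy, with a different reduction.

**Approximate rank reduction.** Random sketches reduce the rank of a semidefinite solution while preserving its constraints approximately (So et al., 2008). The logarithm in Theorem 3.3 has the form that Larsen and Nelson (2017) conjectured for the Johnson–Lindenstrauss lemma; see also Alon and Klartag (2017). We recall that a proof of this conjecture was announced by Jain (2026), which we have not consulted, and we claim no priority for halving dimension by partial rounding. Those embeddings may distort every length. Here the output must be an orthogonal projection, and no task may lose anything.

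## 3 Rank–Capacity Inequality

An *instance* consists of positive semidefinite $d\times d$ matrices $B_1,\dots,B_T$ and targets $q_t\le\operatorname{tr}B_t$. An *adapter* is an orthogonal projection $P$. It meets target $t$ if $\langle B_t,P\rangle\ge q_t$, where $\langle A,B\rangle=\operatorname{tr}(AB)$. This covers two standard models.

**Linear adapters with arbitrary heads.** Let $X\sim\mathcal N(0,I_d)$ be the whitened feature vector. Suppose that $Y^{(t)}$ depends on $X$ only through $w_t^\top X$, with $\|w_t\|=1$. Let $Z=AX$, and let $P$ project onto the row space of $A$. Then $I(Z;Y^{(t)})$ and every Bayes risk of task $t$ are monotone functions of $\|Pw_t\|^2$ (Lemma S5.1). We therefore take $B_t=w_tw_t^\top$ and call the task *scalar*. For example, if $Y^{(t)}=w_t^\top X+\varepsilon_t$ with independent Gaussian noise of variance $\sigma_t^2$, then
$$I(Z;Y^{(t)})\ge b_t\iff\langle B_t,P\rangle\ge(1+\sigma_t^2)(1-e^{-2b_t}).$$
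In this example, $G_{ts}=w_t^\top w_s$ is the whitened gradient cosine matrix of Khan (2026).

**Arbitrary encoders with linear heads.** Let $X$ have any distribution, and use squared loss with square-integrable vector labels. Let $f_{tj}=\mathbb E[Y^{(t)}_j\mid X]$, identify the span of these functions in $L^2$ with $\mathbb R^d$, and put $B_t=\sum_jf_{tj}f_{tj}^\top$. Features that span the range of $P$ give task $t$ the excess risk $\langle B_t,I-P\rangle$. Features outside this span offer no advantage: compressing a rank-$r$ projection to the span gives a positive contraction of rank at most $r$, which is dominated by the projection onto its range.

Define the *least rank* and the *fractional capacity* by
$$r^\star=\min\{\operatorname{rank}P:\ \langle B_t,P\rangle\ge q_t\ \ \forall t\},$$
$$C^\star=\min\{\operatorname{tr}M:\ 0\preceq M\preceq I,\ \ \langle B_t,M\rangle\ge q_t\ \ \forall t\}.$$
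Clearly $C^\star\le r^\star$. The following standard duality statement expresses $C^\star$ through weighted converse bounds. Proofs are in the Supplementary Material.

**Lemma 3.1 (Weighted converse).** *Let $\lambda_1\ge\lambda_2\ge\cdots$ denote eigenvalues, padded with zeros. An integer $r\ge0$ satisfies $r\ge C^\star$ if and only if*
$$\sum_t\alpha_tq_t\ \le\ \sum_{i\le r}\lambda_i\Big(\sum_t\alpha_tB_t\Big)\qquad\text{for all }\alpha\in\mathbb R_+^T.\tag{1}$$

For scalar tasks, the nonzero eigenvalues in (1) are those of $(\sqrt{\alpha_t\alpha_s}\,G_{ts})_{t,s}$. For orthogonal tasks, the right side is the sum of the $r$ largest weights. Any excess over that sum measures redundancy. Our main result shows that these inequalities are nearly sufficient.

**Theorem 3.2 (Fourth-root law).** *There is an absolute constant $c$ with the following property. For every instance and every $0\preceq M\preceq I$, there is an orthogonal projection $P$ such that*
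$$\langle B_t,P\rangle\ge\langle B_t,M\rangle\quad\forall t,\qquad\operatorname{rank}P\le\operatorname{tr}M+cT^{1/4}.$$
*It is computed from $M$ in deterministic polynomial time. In particular,*
$$C^\star\ \le\ r^\star\ \le\ C^\star+cT^{1/4}.$$

The overhead does not depend on $d$, on the targets, or on the ranks and scales of the $B_t$.

The exponent arises as follows. Linear algebra reduces the number of eigenvalues of $M$ in $(0,1)$ to $n=O(\sqrt T)$. By rotating eigenvectors as well as changing eigenvalues, we have about $n^2$ directions in which to move. This is enough to round most of the $n$ eigenvalues while perturbing each task by only an $O(n^{-1/2})$ fraction of its energy in that subspace. We pay for the perturbation beforehand by raising these eigenvalues by $O(n^{-1/2})$, which costs $O(\sqrt n)$ in trace.

When the capacity is small, the overhead is smaller still. Let $\Gamma(C,T)$ be the supremum of $r^\star-C^\star$ over all instances with $T$ tasks and $C^\star\le C$.

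**Theorem 3.3 (Overhead at every capacity).** *For $C\ge1$ and $T\ge1$, put $\rho=\min\{C,\sqrt T\}$ and $L=1+\ln(1+T/\rho^2)$. Up to absolute constant factors,*
$$\Gamma(C,T)\ \asymp\ \begin{cases}\sqrt{\rho L},&\rho\ge L,\\[2pt] L/\ln(2L/\rho),&\rho<L.\end{cases}$$
*The lower bounds hold for scalar tasks with a common target.*

In particular, $r^\star\le(1+\epsilon)C^\star$ once $C^\star$ exceeds a constant times $\epsilon^{-2}\ln(2T)$, for $0<\epsilon\le1$.

## 4 Consequences and Impossibility Results

The first consequence concerns the worst-served task.

**Corollary 4.1 (Worst-task risk).** *For an integer $r\ge1$, let*
$$v_r=\max_\alpha\sum_{i>r}\lambda_i\Big(\sum_t\alpha_tB_t\Big),$$
*where $\alpha$ ranges over probability vectors. Every adapter of rank at most $r$ has $\max_t\langle B_t,I-P\rangle\ge v_r$. Some adapter of rank at most $r+\Gamma(r,T)$ has $\max_t\langle B_t,I-P\rangle\le v_r$.*

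The overhead of Theorem 3.2 is already needed when each task involves at most two features.

**Theorem 4.2 (Explicit gap).** *Take the $T=d^2$ scalar tasks with directions $e_i$ and $(e_i\pm e_j)/\sqrt2$ for $i<j$, each with target $1/2$. Then $C^\star=d/2$ and*
$$r^\star\ge C^\star+T^{1/4}/15.$$

This example leaves open whether a stronger relaxation could locate $r^\star$ more accurately. The next theorem rules that out.

**Theorem 4.3 (Matching hardness).** *There is an absolute constant $c'>0$ such that, given an integer $n$ and $T$ scalar tasks with target $1/2$, it is NP-hard to distinguish*
$$r^\star=C^\star=n\qquad\text{from}\qquad r^\star>n+c'T^{1/4}.$$
*This holds even if every task direction is proportional to a $\{0,\pm1\}$-vector with at most eight nonzero entries.*

**Capacity or optimization?** The theorems divide the ranks into three ranges.

- If $r<C^\star$, every adapter misses some target, and a weight vector violating (1) certifies this.
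- If $r\ge C^\star+cT^{1/4}+1$, all targets can be met by an efficient algorithm.
- Between them lies a window of width $\Theta(T^{1/4})$. Within it, a good adapter may fail to exist, or may exist and be NP-hard to find.

## 5 Multi-Index Extension

A task may depend on an $m$-dimensional feature $W_t^\top X$ through a nonlinear link. One number then no longer describes what an adapter retains about it, so we preserve a matrix. A linear map between spaces of symmetric matrices is *positive* if it preserves positive semidefiniteness. An example is $M\mapsto W_t^\top MW_t$.

**Theorem 5.1 (Matrix-valued targets).** *Let $\Phi_1,\dots,\Phi_T$ be positive linear maps into the symmetric $m\times m$ matrices, and let $0\preceq M\preceq I$. In deterministic polynomial time one can compute an orthogonal projection $P$ with*
$$\Phi_t(P)\succeq\Phi_t(M)\quad\forall t,\qquad\operatorname{rank}P\le\operatorname{tr}M+c\,m\,T^{1/4}.$$
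*The running time is polynomial in $d$, $T$ and $2^m$.*

Theorem 3.2 is the case $m=1$.

## 6 LoRA Fine-tuning

**From a noisy channel to a rank.** Khan (2026) assigns a capacity to a LoRA branch through the surrogate $Z=AX+\eta$, where $\eta\sim\mathcal N(0,\sigma^2I)$ is independent noise. Its effective dimension is $\mathrm{df}=\operatorname{tr}\big(A^\top(AA^\top+\sigma^2I)^{-1}A\big)$, which can be much smaller than $\operatorname{rank}A$.

**Corollary 6.1.** *Let $X\sim\mathcal N(0,I)$, and let each of $T$ labels depend on $X$ through at most $m$ linear features. There is a noiseless linear adapter of rank at most $\mathrm{df}+cmT^{1/4}$ that is at least as good as $Z$ on every task, both in mutual information and in Bayes risk under every loss.*

**From an information budget to a rank.** For regression tasks, the encoder being replaced can be arbitrary.

**Corollary 6.2.** *Let $X\sim\mathcal N(0,I)$ and $Y^{(t)}=w_t^\top X+\varepsilon_t$, with centered finite-variance noise independent of $(X,Z)$. Suppose that $I(Z;X)\le C_s$ nats, where $C_s\ge1/2$ and $Z$ may be nonlinear and stochastic. Then a linear adapter of rank at most $2C_s+\Gamma(2C_s,T)$ has mean squared error no larger than that of $Z$ on every task.*

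**Clustered and private adapters.** The span of several adapters is one adapter whose rank is at most their total rank. With task-specific heads, it serves each task at least as well. Thus $r^\star$ is also the least total rank over all clustered and shared–private designs, and our bounds apply to that optimum too.

## 7 Conclusion

Weighted capacity bounds determine the rank that $T$ tasks need up to an additive $O(T^{1/4})$. This order is optimal for those bounds and, unless $\mathrm P=\mathrm{NP}$, for every efficient method.

The results concern one shared bottleneck and a common input distribution. They do not cover task-dependent input covariances, interacting adapters in several layers, or the behavior of gradient descent. Our constants are large, so the improvement over $\sqrt{2T}$ is asymptotic. We have not shown that the joint dependence on $m$ and $T$ in Theorem 5.1 is optimal.

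### References

- N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
- N. Bansal. Constructive algorithms for discrepancy minimization. *FOCS*, 2010.
- A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 1995.
- R. Caruana. Multitask learning. *Machine Learning*, 1997.
- M. Charikar, A. Newman, and A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- N. Halko, P.-G. Martinsson, and J. Tropp. Finding structure with randomness. *SIAM Review*, 2011.
- D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
- Y. Hu, R. Xian, Q. Wu, Q. Fan, L. Yin, and H. Zhao. Revisiting scalarization in multi-task learning: A theoretical perspective. *NeurIPS*, 2023.
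- V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. Preprint, 2026 (cited from memory).
- A. Khan. Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554, 2026.
- K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
- A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. *IPCO*, 2017.
- S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 2015.
- G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 1998.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- S. Samadi, U. Tantipongpipat, J. Morgenstern, M. Singh, and S. Vempala. The price of fair PCA: One extra dimension. *NeurIPS*, 2018.
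- O. Sener and V. Koltun. Multi-task learning as multi-objective optimization. *NeurIPS*, 2018.
- A. M.-C. So, Y. Ye, and J. Zhang. A unified theorem on SDP rank reduction. *Math. Oper. Res.*, 2008.
- Z. Song, A. Vakilian, D. Woodruff, and S. Zhou. On socially fair low-rank approximation and column subset selection. *NeurIPS*, 2024.
- J. Spencer. Six standard deviations suffice. *Trans. AMS*, 1985.
- N. Stiles and G. W. Wornell. Optimal multitask representations under a rate constraint: An information bottleneck analysis. arXiv:2610.30493, 2026.
- U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. *NeurIPS*, 2019.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. *NeurIPS*, 2020.

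---

# Supplementary Material

## S1 Notation and preliminaries

A *contraction* is a symmetric matrix with $0\preceq M\preceq I$. An eigenvalue is *fractional* if it lies in $(0,1)$. A contraction without fractional eigenvalues is a projection, and its trace equals its rank. We write $P_U$ for the projection onto $U$. A matrix $E$ is *supported on* $U$ if $E=P_UEP_U$.

**Model of computation.** We count real arithmetic, elementary functions and symmetric eigendecompositions at unit cost. Semidefinite programming supplies a feasible $M$ with $\operatorname{tr}M\le C^\star+1$. To obtain exact feasibility, first split off the span of the ranges of those $B_t$ with $q_t=\operatorname{tr}B_t$, on which $M$ must be the identity. The other constraints are strict at $I$. A sufficiently accurate solution therefore becomes feasible when mixed with $I$ with weight $1/(2d)$.

**Cited results.** We use the following four facts.

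**(F1)** The unit sphere of a Euclidean space of dimension at most $m$ has a $1/4$-net with at most $9^m$ points. A quadratic form bounded by $a$ in absolute value on this net is bounded by $2a$ on the sphere (Vershynin, 2018, §§4.2 and 4.4).

**(F2)** If $H$ is a standard Gaussian matrix with $k$ columns, then $\mathbb E\|SH\|\le\|S\|_F+\sqrt k\,\|S\|$ for every fixed $S$ (Halko et al., 2011, Proposition 10.1).

**(F3)** For any probability measure on $\mathbb R^D$ and $0<p\le1/2$, a sample of size $O(Dp^{-1}\ln(1/p))$ has positive probability of meeting every open halfspace of measure at least $p$. This is the ε-net theorem (Haussler and Welzl, 1987), in its usual form.

**(F4)** Consider CNF formulas in which each clause has exactly three distinct variables and each variable occurs in exactly five clauses. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta_0$ fraction of the clauses (Feige, 1998).

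*Proof of Lemma 3.1.* The vectors $(\langle B_t,M\rangle)_t$, for contractions with $\operatorname{tr}M\le r$, form a compact convex set. It misses $q+\mathbb R_+^T$ exactly when some $\alpha\ge0$ strictly separates the two sets. For $B\succeq0$, the maximum of $\langle B,M\rangle$ over these contractions is $\sum_{i\le r}\lambda_i(B)$. ∎

*Proof of Corollary 4.1, given Theorem 3.3.* If $\operatorname{rank}P\le r$, then $\sum_t\alpha_t\langle B_t,I-P\rangle\ge\sum_{i>r}\lambda_i(\sum_t\alpha_tB_t)$. This gives the first claim. The targets $q_t=\operatorname{tr}B_t-v_r$ satisfy (1), so they have $C^\star\le r$. This gives the second. ∎

## S2 Proof of Theorems 3.2 and 5.1

Fix positive maps $\Phi_1,\dots,\Phi_T$. Say that $M'$ *dominates* $M$ if $\Phi_t(M')\succeq\Phi_t(M)$ for all $t$.

### S2.1 Reducing the number of fractional eigenvalues

**Lemma S2.1 (after Barvinok and Pataki).** *Every contraction is dominated by one with the same trace and at most $2m\sqrt T$ fractional eigenvalues.*

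*Proof.* Let $U$ be the span of the eigenvectors with fractional eigenvalues, and let $n=\dim U$. Suppose that $n(n+1)/2>Tm(m+1)/2+1$. Then some nonzero symmetric $E$ supported on $U$ has $\operatorname{tr}E=0$ and $\Phi_t(E)=0$ for all $t$. Move along $E$ until another eigenvalue reaches $0$ or $1$. This lowers $n$. When no such move remains, $n^2\le4Tm^2$. ∎

### S2.2 Partial rounding

**Lemma S2.2.** *Let $M$ be a contraction on $\mathbb R^n$, with $n\ge20$. Let $A_1,\dots,A_N$ be symmetric matrices of nuclear norm at most $1$. Suppose that $\mu=\ln(e+N/n^2)\le n$. Then one can compute a contraction $M'$ with fewer than $n/4$ fractional eigenvalues such that*
$$\operatorname{tr}M'\le\operatorname{tr}M+1,\qquad\langle A_j,M'-M\rangle\le65\sqrt{\mu/n}\quad\forall j.$$

*Proof.* Put $\gamma=1/n$ and $\beta=\sqrt{n\mu}/8$, so that $\beta\gamma\le1$. We maintain a contraction $K$, initially $M$, together with the weights
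$$y_j=\exp\big(\beta\langle A_j,K-M\rangle\big),\qquad\Psi=\sum_jy_j.$$

*One step.* Let $U$ be the span of the eigenvectors of $K$ with eigenvalues in $(\gamma,1-\gamma)$. Stop if $\dim U<n/4$. Otherwise the symmetric matrices supported on $U$ form a space of dimension at least $n^2/32$.

Call $j$ *heavy* if $y_j>128\Psi/n^2$. Fewer than $n^2/128$ indices are heavy. Let $\mathcal S$ consist of the symmetric matrices supported on $U$ that are orthogonal to $I$, to $K$, to $\sum_jy_jA_j$, and to every heavy $A_j$. Since $n\ge20$,
$$\dim\mathcal S\ge\frac{n^2}{32}-\frac{n^2}{128}-3\ge\frac{n^2}{64}.$$
Take a Frobenius-orthonormal basis of $\mathcal S$. We have $\|A_j\|_F\le1$, so Bessel's inequality and averaging give a basis element $E$ with
$$\sum_jy_j\langle A_j,E\rangle^2\le64\Psi/n^2.$$
Replace $K$ by $K+\gamma E$.

*Termination.* The new matrix is a contraction, because $U$ is invariant under $K$ and $\|E\|\le1$. Its trace is unchanged. Since $E\perp K$, the quantity $\|K\|_F^2$ grows by exactly $\gamma^2$. It never exceeds $n$, so there are at most $n/\gamma^2=n^3$ steps.

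*The weights.* Use $e^x\le1+x+x^2$ for $|x|\le1$. The linear terms cancel because $E\perp\sum_jy_jA_j$. Each step therefore multiplies $\Psi$ by at most
$$1+64\beta^2\gamma^2/n^2=1+\mu\gamma^2/n.$$
Hence $\Psi\le Ne^\mu$ throughout. A weight changes only when it is not heavy, and then by a factor of at most $e$. Thus
$$y_j\le\max\{1,\ 128e\cdot Ne^\mu/n^2\}\le128e\cdot e^{2\mu}\le e^{8\mu}.$$
It follows that $\langle A_j,K-M\rangle\le8\mu/\beta=64\sqrt{\mu/n}$.

Finally, obtain $M'$ from $K$ by moving the eigenvalues in $[0,\gamma]$ to $0$ and those in $[1-\gamma,1]$ to $1$. Then $\|M'-K\|\le1/n$. The trace changes by at most $1$, and each $\langle A_j,\cdot\rangle$ changes by at most $1/n\le\sqrt{\mu/n}$. ∎

### S2.3 Partial rounding without loss

Put $c_0=641$ and
$$\ell(x)=m+\ln(1+T/x^2).$$
The function $\ell$ is decreasing. The function $x\ell(x)$ is increasing, since with $u=T/x^2$ its derivative is $m+\ln(1+u)-2u/(1+u)\ge m+\ln2-1>0$.

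**Lemma S2.3.** *Every contraction $M$ on $\mathbb R^n$ is dominated by a contraction $M'$ that has fewer than $n/4$ fractional eigenvalues and satisfies*
$$\operatorname{tr}M'\le\operatorname{tr}M+c_0\sqrt{n\ell(n)}.$$

*Proof.* Let $\delta=640\sqrt{\ell(n)/n}$. If $\delta\ge1$, take $M'=I$.

Otherwise, form $M^+$ by replacing each eigenvalue $\lambda$ of $M$ by $\min\{\lambda+\delta,1\}$. Let $U$ be the span of the eigenvectors with $\lambda<1-\delta$. Then $M^+$ is the identity on $U^\perp$, and
$$M^+\succeq M+\delta P_U,\qquad\operatorname{tr}M^+\le\operatorname{tr}M+\delta n.\tag{S1}$$
If $n'=\dim U<n/4$, take $M'=M^+$. Assume now that $n'\ge n/4$.

For each $t$, give the range of $\Phi_t(P_U)$ the Euclidean norm $(v^\top\Phi_t(P_U)v)^{1/2}$. Choose a net of its unit sphere as in (F1); the net is empty if the range is zero. For each net point $v$, let $A_{t,v}$ be the symmetric matrix on $U$ that represents the functional $E\mapsto v^\top\Phi_t(E)v$. Positivity gives $A_{t,v}\succeq0$, and $\operatorname{tr}A_{t,v}=v^\top\Phi_t(P_U)v=1$. So $A_{t,v}$ has nuclear norm $1$.

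Apply Lemma S2.2 on $U$ to $M^+|_U$ and the $N\le2\cdot9^mT$ matrices $\pm A_{t,v}$. Its parameter satisfies
$$\mu\le\ln\big(e+32\cdot9^mT/n^2\big)\le6\ell(n).$$
Since $\delta<1$, we have $n'>640^2\ell(n)/4\ge\max\{20,\mu\}$, so the hypotheses hold. We obtain a contraction $M'=M^++E$, with $E$ supported on $U$, such that
$$|v^\top\Phi_t(E)v|\le65\sqrt{24\,\ell(n)/n}\le\delta/2$$
at every net point.

Because $-P_U\preceq E\preceq P_U$, both matrices $\Phi_t(P_U)\pm\Phi_t(E)$ are positive semidefinite. Hence $\Phi_t(E)$ annihilates the kernel of $\Phi_t(P_U)$. Together with (F1), this gives $\Phi_t(E)\succeq-\delta\Phi_t(P_U)$. By (S1),
$$\Phi_t(M')\succeq\Phi_t(M)+\delta\Phi_t(P_U)+\Phi_t(E)\succeq\Phi_t(M).$$
The matrix $M'$ has fewer than $n'/4\le n/4$ fractional eigenvalues. Its trace exceeds that of $M$ by at most $\delta n+1\le c_0\sqrt{n\ell(n)}$. ∎

A positive map remains positive when restricted to the matrices supported on a subspace. We may therefore apply Lemma S2.3 to an invariant block of $M$ and leave the rest unchanged.

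### S2.4 Completing the rounding

**Lemma S2.4.** *A contraction $M$ with at most $x$ fractional eigenvalues is dominated by a projection of rank at most $\operatorname{tr}M+4c_0\sqrt{x\ell(x)}$.*

*Proof.* Apply Lemma S2.3 repeatedly to the block of fractional eigenvalues. Before round $j=0,1,\dots$, this block has dimension at most $x/4^j$. Also,
$$\ell(x/4^j)\le\ell(x)+j\ln16\le(1+3j)\ell(x).$$
Since $x\ell(x)$ is increasing, the total increase in trace is at most
$$c_0\sqrt{x\ell(x)}\sum_{j\ge0}2^{-j}\sqrt{1+3j}\le4c_0\sqrt{x\ell(x)}.$$
The last step is Jensen's inequality for the probability weights $2^{-j-1}$, under which $j$ has mean $1$. ∎

To prove Theorem 5.1, apply Lemma S2.1 and then Lemma S2.4 with $x=2m\sqrt T$. Here $\ell(x)\le2m$, so the overhead is at most $8c_0mT^{1/4}$.

Lemma S2.1 makes at most $d$ moves. There are then $O(\log 2d)$ rounds, each with at most $d^3$ steps involving at most $2\cdot9^mT$ matrices. This gives the stated running time. Theorem 3.2 follows on taking $\Phi_t(M)=\langle B_t,M\rangle$. ∎

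## S3 Proof of Theorems 4.2 and 4.3

For a projection $P$ on $\mathbb R^d$, put $E=P-I/2$. The task with direction $w/\|w\|$ meets the target $1/2$ exactly when $w^\top Ew\ge0$. We then say that $P$ *serves* $w$. Since $E^2=I/4$, every row of $E$ has squared norm $1/4$.

**Lemma S3.1.** *Let $s>0$ and $\operatorname{rank}P\le d/2+s$. Suppose that $P$ serves every $e_i$, and serves $e_i\pm e_j$ for every pair $\{i,j\}$ in a set $\mathcal E$. Form $R$ from $E$ by keeping the diagonal and the entries indexed by $\mathcal E$, and setting the other entries to zero. Then*
$$\|R\|_F^2\le\tfrac32(sd)^{2/3}.$$

*Proof.* The hypotheses give
$$E_{ii}\ge0,\qquad\sum_iE_{ii}\le s,\qquad|E_{ij}|\le\tfrac12(E_{ii}+E_{jj})\quad\text{for }\{i,j\}\in\mathcal E.$$
For $\tau>0$, at most $s/\tau$ indices have $E_{ii}>\tau$. Their rows and columns contribute at most $s/(2\tau)$ to $\|R\|_F^2$. Every other entry of $R$ has absolute value at most $\tau$. So $\|R\|_F^2\le s/(2\tau)+d^2\tau^2$. Take $\tau=s^{1/3}d^{-2/3}$. ∎

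*Proof of Theorem 4.2.* The matrix $I/2$ is feasible, and the tasks $e_i$ force $\operatorname{tr}M\ge d/2$. Hence $C^\star=d/2$.

Suppose that an adapter of rank at most $d/2+s$ meets all targets. Lemma S3.1 applies with $R=E$ and gives $d/4\le\frac32(sd)^{2/3}$. Therefore $s\ge\sqrt d/6^{3/2}\ge T^{1/4}/15$. ∎

*Proof of Theorem 4.3.* Take a formula as in (F4) with $h$ clauses, and hence $3h/5$ variables. Add one auxiliary variable $a(F)$ for each clause $F$. This gives $n=8h/5$ variables, each associated with at most five clauses. Let $\sigma_{F,i}=\pm1$ be the sign of variable $i$ in $F$.

Put $d=2n$. Give each variable $i$ two basis vectors $e_i$ and $e_i'$, which we call *mates*. The task directions are:

1. every basis vector;
2. the sum and the difference of every two distinct basis vectors that are not mates;
3. for each clause $F$, the vector $w_F=e_{a(F)}+e'_{a(F)}+\sum_{i\in F}(e_i+\sigma_{F,i}e_i')$.

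There are $T=d^2-d+h\le d^2$ tasks.

*Completeness.* Let $x\in\{\pm1\}^n$ be a satisfying assignment, with $+1$ meaning true and all auxiliary variables set to $+1$. Let $P$ project onto the span of the $n$ vectors $e_i+x_ie_i'$. The only nonzero entries of $E$ are $e_i^\top Ee_i'=x_i/2$ and their transposes. Tasks of the first two kinds therefore have $w^\top Ew=0$. For each clause,
$$w_F^\top Ew_F=1+\sum_{i\in F}\sigma_{F,i}x_i\ge0.$$
So $r^\star\le n$. The tasks of the first kind force $C^\star\ge n$.

*Soundness.* Suppose that $P$ serves all tasks and has rank at most $n+c'T^{1/4}\le d/2+c'\sqrt d$. Let $R$ be $E$ with the entries between mates set to zero. Lemma S3.1 gives $\|R\|_F^2\le\frac32(c')^{2/3}d$.

Call a variable *bad* if one of its two rows in $R$ has norm greater than $1/20$. There are at most $400\|R\|_F^2\le600(c')^{2/3}d$ bad variables.

Put $z_i=2e_i^\top Ee_i'\in[-1,1]$ and $x_i=\operatorname{sign}z_i$, breaking ties arbitrarily. If $i$ is not bad, the row norms of $E$ give $z_i^2\ge1-4/400$, so $|z_i|\ge0.99$.

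Suppose that $x$ violates a clause $F$ and that none of its four associated variables is bad. The vector $w_F$ has eight nonzero entries, so $|w_F^\top Rw_F|\le8\sqrt8/20<1.14$. Then
$$w_F^\top Ew_F=z_{a(F)}+\sum_{i\in F}\sigma_{F,i}z_i+w_F^\top Rw_F\le1-2.97+1.14<0,$$
which is a contradiction. Every violated clause is therefore associated with a bad variable. The number of violated clauses is at most
$$3000(c')^{2/3}d=9600(c')^{2/3}h.$$
This is less than $\eta_0h$ when $c'$ is a sufficiently small constant. The theorem follows from (F4). ∎

## S4 Proof of Theorem 3.3

Here $m=1$, so $L=\ell(\rho)$. Let $\Lambda$ denote the right side of the theorem.

### S4.1 Upper bounds

If $C\ge\sqrt T$, then $\Lambda\asymp T^{1/4}$ and Theorem 3.2 applies. Assume that $C<\sqrt T$, so $\rho=C$. Let $M$ be an optimal contraction, with $\operatorname{tr}M=C^\star\le C$.

**Case $C\ge L$.** Put $\kappa=(32c_0)^2$. While the number $n$ of fractional eigenvalues exceeds $\kappa C$, perform the following round. Let $b=8C/n<1$, and let $V$ be the span of the eigenvectors with eigenvalues in $(0,b)$. Apply Lemma S2.3 to $b^{-1}M|_V$, and multiply the result by $b$.

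The new contraction dominates the old one. Since $\dim V\le n$ and $\ell(n)\le L$, the trace increases by at most
$$bc_0\sqrt{n\ell(n)}\le8c_0C\sqrt{L/n}.$$

We claim that the trace stays at most $2C$ and that every round at least halves $n$. Suppose that all earlier rounds halved $n$. Summing a geometric series, the total increase through the current round is at most
$$32c_0C\sqrt{L/(\kappa C)}=\sqrt{CL}\le C.$$
So the trace is at most $2C$, and at most $2C/b=n/4$ eigenvalues are now at least $b$. Fewer than $n/4$ eigenvalues lie in $(0,b)$. This proves the claim.

When $n\le\kappa C$, Lemma S2.4 completes the rounding at a further cost of at most $4c_0\sqrt{\kappa CL}$. The total overhead is $O(\sqrt{CL})$.

**Case $C<L$.** Put $y=L/C>1$ and $k=\lceil88L/\ln(2y)\rceil=O(\Lambda)$. Let $P_1$ project onto the eigenvectors of $M$ with eigenvalues greater than $C/k$. Its rank is at most $k$. The remaining block $M_0$ has $\|M_0\|\le C/k$ and $\operatorname{tr}M_0\le C$.

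Let $H$ be a standard Gaussian $d\times k$ matrix, and put $S=M_0^{1/2}HH^\top M_0^{1/2}$. By (F2) and Markov's inequality, $\|S\|\le16C$ with probability at least $1/2$.

If $\langle B_t,M_0\rangle>0$, the ratio $Q_t=\langle B_t,S\rangle/\langle B_t,M_0\rangle$ is a convex combination of independent $\chi_k^2$ variables. Writing $a_j$ for its coefficients, we have
$$\mathbb Ee^{-\theta Q_t}=\prod_j(1+2\theta a_j)^{-k/2}\le(1+2\theta)^{-k/2}\qquad(\theta>0).$$
Take $\theta=k/(32C)$. Since $\ln(2y)\le\sqrt{2y}$ and $88>32e$, we have $k/(16eC)\ge\sqrt{2y}$. Therefore
$$\Pr(Q_t\le16C)\le(16eC/k)^{k/2}\le(2y)^{-k/4}\le e^{-22L}.$$
Also $2T\le C^2e^L\le e^{2L}$. By a union bound, some outcome satisfies both $\|S\|\le16C$ and $\langle B_t,S\rangle\ge16C\langle B_t,M_0\rangle$ for all $t$.

The projection $P_0$ onto the range of this $S$ satisfies $P_0\succeq S/(16C)$ and is orthogonal to $P_1$. Thus $P_0+P_1$ dominates $M$ and has rank at most $2k$.

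### S4.2 Lower bounds

**Lemma S4.1.** *There is an absolute constant $c_1$ such that $\Gamma(C,T)\ge s$ whenever $0<D\le C$, $s>0$, and*
$$T\ge c_1(D+s)^2(1+2s/D)^{4s}.$$

*Proof.* Copies of one scalar task with a positive target tending to zero show that $\Gamma(C,T)\ge1$. So assume that $s\ge1$.

Put $k=\lfloor D+s\rfloor>D$ and $u=2(k-D)/D$. Work in $\mathbb R^{2k}$ with the common target $q=D/(2k)$. The matrix $qI$ shows that $C^\star\le D$ for every choice of task directions.

A rank-$k$ projection $P$ misses the target on the directions in
$$\mathcal R_P=\Big\{w:\ \|Pw\|^2<\frac{\|(I-P)w\|^2}{1+u}\Big\}.$$
Let $p$ be the standard Gaussian measure of this set. By symmetry, the set has probability $1/2$ under $\nu=\mathcal N\big(0,\ P/(1+u)+I-P\big)$. Data processing for relative entropy gives
$$\tfrac12\ln\frac1p-\ln2\ \le\ \mathrm{KL}\big(\nu\,\|\,\mathcal N(0,I)\big)=\frac k2\Big(\ln(1+u)-\frac u{1+u}\Big).$$
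Since $\ln(1+u)\le u$, the right side is at most $\frac{ku}{2(1+u)}\ln(1+u)$. As $\frac{ku}{2(1+u)}\le k-D\le s$, we obtain
$$p\ge p_0:=\tfrac14(1+2s/D)^{-2s}.$$

Each $\mathcal R_P$ is an open halfspace in the variable $ww^\top$, which lies in a space of dimension at most $3k^2$. By (F3), some $O(k^2p_0^{-2})$ nonzero vectors meet all the sets $\mathcal R_P$. For a suitable $c_1$, there are at most $T$ of them. Use their directions as tasks, with repetitions if necessary.

No projection of rank $k$ meets all the targets, and hence none of smaller rank does. So $r^\star-C^\star\ge k+1-D>s$. ∎

Apply the lemma with $D=\epsilon\rho$ and $s=\epsilon\Lambda$, where $0<\epsilon<1$.

- If $\rho\ge L$, then $\Lambda\le\rho$ and $\Lambda\ln(1+2\Lambda/\rho)\le2\Lambda^2/\rho=2L$.
- If $\rho<L$, then $\Lambda\le1.5L$ and $1+2\Lambda/\rho\le(2L/\rho)^2$. Again $\Lambda\ln(1+2\Lambda/\rho)\le2L$.

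In both cases,
$$c_1(D+s)^2(1+2s/D)^{4s}\le7c_1\epsilon^2\rho^2L^2e^{8\epsilon L}.$$
Since $T\ge\rho^2$, the definition of $L$ gives $T\ge\rho^2e^{L-1}/2$. For a sufficiently small absolute $\epsilon$, the hypothesis of the lemma therefore holds for every $L\ge1$. Hence $\Gamma(C,T)\ge\epsilon\Lambda$. ∎

## S5 Gaussian specialization

Let $X\sim\mathcal N(0,I)$. For a representation $Z$, put $M(Z)=\operatorname{Cov}(\mathbb E[X\mid Z])$. This is a contraction, and $M(PX)=P$.

**Lemma S5.1 (Comparison of Gaussian observations).** *Let $Y$ depend on $X$ only through $\xi=W^\top X$. Let $Z$ and $Z'$ be linear functions of $X$ plus independent Gaussian noise, which may be zero. If $W^\top M(Z')W\succeq W^\top M(Z)W$, then a randomized function of $Z'$ has the same joint law with $Y$ as $Z$ has.*

*Proof.* This is a standard argument. Put $\hat\xi=\mathbb E[\xi\mid Z]$ and $\hat\xi'=\mathbb E[\xi\mid Z']$. The residual $\xi-\hat\xi$ is independent of $Z$. Hence $Z$ can be simulated from $\hat\xi$ without changing its joint law with $\xi$.

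Take independent centered Gaussians $\xi_1,\xi_2,\xi_3$ with covariances
$$W^\top M(Z)W,\qquad W^\top\big(M(Z')-M(Z)\big)W,\qquad W^\top\big(I-M(Z')\big)W.$$
The pair $(\xi,\hat\xi)$ has the law of $(\xi_1+\xi_2+\xi_3,\ \xi_1)$. The pair $(\xi,\hat\xi')$ has the law of $(\xi_1+\xi_2+\xi_3,\ \xi_1+\xi_2)$. Given $\xi_1+\xi_2$, the variable $\xi_1$ is independent of the full sum. So $\hat\xi$ can be simulated from $\hat\xi'$. Composing the two simulations proves the lemma. ∎

*Proof of Corollary 6.1.* Here $M(Z)=A^\top(AA^\top+\sigma^2I)^{-1}A$, whose trace is $\mathrm{df}$. Apply Theorem 5.1 with $\Phi_t(M)=W_t^\top MW_t$, and then Lemma S5.1 with $Z'=PX$. ∎

*Proof of Corollary 6.2.* The error $X-\mathbb E[X\mid Z]$ has covariance $I-M(Z)$. The Gaussian maximum-entropy bound gives
$$C_s\ge I(Z;X)\ge-\tfrac12\ln\det\big(I-M(Z)\big)\ge\tfrac12\operatorname{tr}M(Z).$$
The least mean squared error for task $t$ given $Z$ is $\operatorname{Var}(\varepsilon_t)+w_t^\top(I-M(Z))w_t$. The targets $q_t=w_t^\top M(Z)w_t$ have $C^\star\le2C_s$, so an adapter of rank at most $2C_s+\Gamma(2C_s,T)$ meets them all. ∎
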